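# A Dynamic Spectrum-Revealing LU Factorization with Provably Few Swaps

Claude

*Autonomous unpublished manuscript*

## Abstract

A truncated LU factorization approximates a matrix through $k$ of its rows and columns. Anderson and Gu (2017) suggested that about one swap should keep such a factorization spectrum-revealing after a rank-one update. We prove three forms of this principle, in exact arithmetic, for arbitrary sequences of rank-one updates of an $m\times n$ matrix whose rank stays at least $k$. First, for every $\epsilon>0$, a deterministic algorithm keeps the factorization spectrum-revealing with $1+\epsilon$ swaps per update, amortized. Second, a randomized version maintains the pivots and the inverse of the pivot block in $\widetilde O(z+k^2)$ amortized operations per update, with high probability, where $z$ is the number of entries changed. Third, a deterministic online rule, for which we claim no running time bound, needs only $\operatorname{polylog}(k)$ swaps at *every* update. The updates may depend on earlier pivots, and no bound involves a condition number or a spectral gap.

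## 1 Introduction

Low-rank approximations are often computed from data that keep changing: observations arrive, records are corrected, and variables are withdrawn. When the approximation is built from rows and columns of the data, a change has two costs. One is arithmetic. The other is the number of selected rows and columns that must be replaced.

In this work, we bound both costs for the Spectrum-Revealing LU (SRLU) factorization of Anderson and Gu (2017). Their online method repairs the factorization by swaps costing $O(k(m+n))$ operations each. They expect one swap per rank-one update, note that more can be needed, and give no bound. The usual determinant argument does not supply one, since an update can change the pivot determinant by any factor, or make it zero.

Throughout, $A_0,A_1,\dots$ are real $m\times n$ matrices of rank at least $k$, and each **update** $A_t-A_{t-1}$ has rank at most one. This includes replacing an entry, a row, or a column. It also includes insertions and deletions, if absent rows and columns are stored as zeros. Arithmetic is exact. We obtain the following guarantees, where $q$ bounds the factor by which the approximation error and the singular values differ from those of the truncated SVD.

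| Method | Quality $q$ | Swaps per update | Operations per update |
|---|---|---|---|
| Deterministic, tolerance $f>1$ | $3f^2k\sqrt{mn}$ | $1+8\log_f(k+1)$, amortized | polynomial per swap |
| Randomized, $f\ge2$ | $5f^2k\sqrt{mn}$ | $1+O(\log_f(2mn))$, amortized | $\widetilde O(z+k^2)$, amortized |
| Deterministic | $(2k)^{O(1)}m^2n$ | $\operatorname{polylog}(k)$, worst case | no bound claimed |

The bounds in the second line hold with high probability. For $f=2$, the quality in the first two lines has the same order as the static guarantee for a locally maximum-volume pivot.

### 1.1 Background on the truncated LU factorization

A **pivot set** is a pair $\pi=(I,J)$ of row and column index sets of equal size. If $A_\pi=A_{I,J}$ is nonsingular, write
$$G=A_\pi^{-1},\qquad X=A_{:,J}G,\qquad Y=GA_{I,:},\qquad \widehat A=A_{:,J}GA_{I,:},\qquad S=A-\widehat A .$$
Up to permutations, $\widehat A$ is the truncated LU product $\widehat L\widehat U$, and $S$ is the Schur complement padded with zeros. We store $\widehat A$ through $\pi$ and $G$, so its outer factors are as sparse as the data.

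A **swap** replaces at most one index of $I$ and at most one index of $J$. Replacing row $i'$ by $i$, column $j'$ by $j$, or both, multiplies $\det A_\pi$, up to sign, by
$$X_{ii'},\qquad Y_{j'j},\qquad X_{ii'}Y_{j'j}+S_{ij}G_{j'i'}, \tag{1}$$
respectively (Miranian and Gu, 2003). Unmarked norms are spectral norms.

## 2 Previous Work

### 2.1 Updating Low-Rank Approximations

Stewart (1992) updates a URV decomposition in $O(n^2)$ operations. Park and Nakatsukasa (2024) reuse CUR indices along a parameter-dependent family of matrices. Braverman et al. (2018) select rows online, keeping more than $k$ of them, with a logarithmic dependence on a condition number. Woodruff and Zhou (2026) bound the movement of a nearly optimal rank-$k$ subspace, which need not be spanned by rows of the data.

The closest dynamic algorithms are those of van den Brand, Kumar and Zhang (2026). For a matrix of exact rank $r$, they maintain a column basis in $\widetilde O(z+r^{1.528})$ time per column update, and a largest nonsingular submatrix under entry updates. These algorithms do not control singular values, and $r$ is usually $\min(m,n)$ for noisy data. Like theirs, our pivot search descends through dyadic blocks. Hiding a sketch from an adaptive input by checking its answers exactly is also a known device; see van den Brand et al. (2020).

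### 2.2 Guaranteeing Quality

Anderson and Gu call a factorization spectrum-revealing if $\|S\|/\sigma_{k+1}(A)$ and $\sigma_j(A)/\sigma_j(\widehat A)$, $j\le k$, are polynomially bounded. We control both with one quantity.

**Definition 1.** The **quality** of a nonsingular pivot set is $q(A,\pi)=\|X\|\|Y\|+\|S\|\|G\|$.

For a fixed matrix, good quality is obtained by locally maximizing the pivot volume (Gu and Eisenstat, 1996; Pan, 2000; Miranian and Gu, 2003). Damle et al. (2024) show that this is essentially necessary, and that the resulting factor $O(k\sqrt{mn})$ is sharp for local maxima.

### 2.3 Volume Sampling

Our worst-case result uses volume sampling (Deshpande et al., 2006) and its negative dependence (Borcea, Brändén and Liggett, 2009). Shah and Urschel (2026) use a monotone coupling of determinantal measures (Lyons, 2003) to show that every fixed matrix has a row order with polynomial growth. We need a related coupling in an online setting. Our noisy observations are a discrete form of localization (Chen and Eldan, 2022), and our reweighting of rare indices resembles domain sparsification (Anari and Dereziński, 2020).

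## 3 Main Contribution: Dynamic SRLU

### 3.1 Repair and Correction

**Algorithm 1: Dynamic SRLU**

1. Choose $\pi$ by $k$ steps of complete pivoting on $A_0$, and run step 3.
2. *Repair.* After an update, perform the swap that maximizes $|\det A_\pi|$. The empty swap is allowed.
3. *Correction.* While some swap multiplies $|\det A_\pi|$ by more than $f$, perform it.

The analysis compares the pivot determinant with the largest $k\times k$ minor of the current matrix. An update can change each of them arbitrarily. We show that after one repair swap their *ratio* has fallen by at most a polynomial in $k$. This loss is all that later corrections can recover.

### 3.2 Pivoting by Sampling

To avoid forming $X$, $Y$ and $S$, we sample their entries. The procedure $\mathrm{Large}(E)$ draws $O(\log(2mnT))$ independent entries of $E$, with probabilities proportional to $E_{ij}^2$, and returns the one of largest magnitude. Here $T$ is the number of updates. If $E=0$, it returns zero.

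An **elementary move** does nothing, replaces one row, replaces one column, adds a row and a column, or deletes a row and a column. Put $C=\operatorname{adj}A_\pi$. Even when $A_\pi$ is singular, the minors reached by the last four types are, up to sign, the entries of
$$A_{:,J}C,\qquad CA_{I,:},\qquad (\det A_\pi)A-A_{:,J}CA_{I,:},\qquad C. \tag{2}$$
We choose replacements and additions with $\mathrm{Large}$, and deletions by scanning $C$.

**Algorithm 2: Sampled Dynamic SRLU**

1. Choose $\pi$ by $k$ additions to the empty pivot set, and run step 3.
2. *Repair.* After an update, move to the candidate of largest absolute determinant among these five: $\pi$; a row replacement; a column replacement; an addition followed by a deletion; a deletion followed by an addition.
3. *Correction.* Compute $\mathrm{Large}(X)$, $\mathrm{Large}(Y)$ and $\alpha=S_{ij}=\mathrm{Large}(S)$. Examine the two replacements found, and all swaps that bring in row $i$, column $j$, or both. If one gains a factor greater than $f$, perform it and repeat this step.

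The test involving $\alpha$ is the spectrum-revealing pivoting test of Anderson and Gu. The samples come from a sketch, followed by a rejection step that makes their distribution independent of that sketch. One small sketch therefore serves the entire run.

### 3.3 Spreading Swaps over Time

The amortized bounds allow a burst of corrections at a single update. To exclude bursts, we plan a path of index sets at several time scales. Each scale refines the path above it and accounts for more recent updates.

The difficulty is that a constant-factor increase in path length at each scale would compound. We show that refinement by a polylogarithmic ratio can lengthen the path by only a factor $1+O(1/\log k)$, at a polylogarithmic cost in quality. The construction is given in Section C.

## 4 Theoretical Results for Dynamic SRLU

Proofs appear in the supplementary material.

### 4.1 Analysis of General Truncated LU Decompositions

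**Theorem 1.** *Let $\pi$ be a nonsingular pivot set of size $k$, and let $q=q(A,\pi)$. Then*
$$\frac{\sigma_j(A)}{q}\le\sigma_j(A_\pi)\le\sigma_j(\widehat A)\le q\,\sigma_j(A)\quad(j\le k),\qquad \sigma_j(S)\le q\,\sigma_{k+j}(A)\quad(j\ge1).$$

Estimates of this kind are standard (Miranian and Gu, 2003). They show that polynomial quality implies the spectrum-revealing property, and also controls the trailing spectrum and the interpolation matrices $X$ and $Y$.

### 4.2 Analysis of the Dynamic Factorization

In Theorems 2–4, the updates have rank at most one and every $A_t$ has rank at least $k$.

**Theorem 2 (Amortized Swaps).** *For $f>1$, Algorithm 1 maintains $q\le3f^2k\sqrt{mn}$. Over any $T$ updates it performs at most*
$$T+8(T+k)\log_f(k+1)$$
*swaps.*

Taking $f=(k+1)^{8/\epsilon}$ gives polynomial quality with at most $(1+\epsilon)T+\epsilon k$ swaps. Taking $f=2$ gives the static quality, up to a constant, with $O(\log(k+1))$ amortized swaps.

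**Theorem 3 (Update Cost).** *Fix $f\ge2$ and $T\ge1$. Let update $t$ change $z_t$ entries, chosen with knowledge of all earlier pivot sets. With probability at least $1-1/(2mnT)$, Algorithm 2 maintains $\pi$ and $G$ with*
$$q\le5f^2k\sqrt{mn},\qquad \|A_t-\widehat A_t\|_F\le f(k+1)\sqrt{2mn}\;\sigma_{k+1}(A_t)$$
*for all $t\le T$, performs $T+O((T+k)\log_f(2mn))$ swaps, and uses*
$$\widetilde O\Big(\operatorname{nnz}(A_0)+k^3+\sum_{t\le T}(z_t+k^2)\Big)$$
*operations. Here $\widetilde O$ hides a fixed power of $\log(2mnT)$, and drawing a uniform or Gaussian number counts as one operation.*

Thus an update costs little more than reading it and rewriting the $k\times k$ matrix $G$. Our final guarantee removes amortization from the swap count.

**Theorem 4 (Worst-Case Swaps).** *There are an absolute constant $c$ and a deterministic rule that chooses $\pi_t$ from $A_0,\dots,A_t$ so that, for every $t$,*
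$$q(A_t,\pi_t)\le(2k)^c\,m^2n,$$
*and $\pi_{t+1}$ is obtained from $\pi_t$ by $O(\log^{32}(2k))$ swaps.*

Since the rule is deterministic, the updates may be designed to attack the current pivots. The exponents have not been optimized. The rule selects outcomes of a coupling of exponential size, and we do not claim that it is efficient.

### 4.3 Limits of Dynamic Factorizations

**Theorem 5.**

1. *Some update sequences force a swap at every update.*
2. *Let $n=kg$ with $g\ge2$. A rule that keeps $\|A_t-\widehat A_t\|_F$ below $\sqrt{(g-1)/(2k)}$ times the optimal rank-$k$ error, whenever that error is nonzero, can be forced to average $k/2$ swaps per update.*
3. *Let $0<\eta<1$. Suppose that, after polynomial preprocessing, polynomial quality can be maintained for $(k+1)\times(k+1)$ matrices with $O(k^{2-\eta})$ operations per update on average. Then, after polynomial preprocessing of an $r\times r$ Boolean matrix $M$, any $r$ products $u^TMv$ can be answered online in $O(r^{3-\eta})$ operations.*

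For a fixed matrix, a Frobenius error factor of $k+1$ is attainable (Zamarashkin and Osinsky, 2018). Part 2 shows that a dynamic method with few swaps must pay a factor that grows with the dimension. The conclusion of part 3 is conjectured to be impossible on a word RAM (Henzinger et al., 2015), which is evidence that the exponent of $k^2$ in Theorem 3 is right.

## 5 Conclusion

In exact arithmetic, a spectrum-revealing LU factorization can follow arbitrary rank-one updates with $1+\epsilon$ amortized swaps, or with $\widetilde O(z+k^2)$ amortized operations. Polylogarithmically many swaps suffice even in the worst case. We have not analyzed rounding errors, given an efficient version of the worst-case rule, or determined whether a constant number of swaps suffices at every update.

## References

- Anari, N. and Dereziński, M. Isotropy and log-concave polynomials: accelerated sampling and high-precision counting of matroid bases. *FOCS*, 2020.
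- Anderson, D. and Gu, M. An efficient, sparsity-preserving, online algorithm for low-rank approximation. *ICML*, 2017.
- Bauschke, H., Güler, O., Lewis, A., and Sendov, H. Hyperbolic polynomials and convex analysis. *Canad. J. Math.*, 53, 2001.
- Borcea, J., Brändén, P., and Liggett, T. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 22, 2009.
- van den Brand, J., Kumar, V., and Zhang, D. Dynamic rank, basis, and matching. arXiv:2605.09917, 2026.
- van den Brand, J., Lee, Y. T., Sidford, A., and Song, Z. Solving tall dense linear programs in nearly linear time. *STOC*, 2020.
- van den Brand, J., Nanongkai, D., and Saranurak, T. Dynamic matrix inverse: improved algorithms and matching conditional lower bounds. *FOCS*, 2019.
- Braverman, V., et al. Near optimal linear algebra in the online and sliding window models. arXiv:1805.03765, 2018.
- Chen, Y. and Eldan, R. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*, 2022.
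- Damle, A., Glas, S., Townsend, A., and Yu, A. How to reveal the rank of a matrix? arXiv:2405.04330, 2024.
- Deshpande, A., Rademacher, L., Vempala, S., and Wang, G. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2, 2006.
- Gu, M. and Eisenstat, S. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.*, 17, 1996.
- Henzinger, M., Krinninger, S., Nanongkai, D., and Saranurak, T. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. *STOC*, 2015.
- Lyons, R. Determinantal probability measures. *Publ. Math. IHÉS*, 98, 2003.
- Miranian, L. and Gu, M. Strong rank revealing LU factorizations. *Linear Algebra Appl.*, 367, 2003.
- Pan, C.-T. On the existence and computation of rank-revealing LU factorizations. *Linear Algebra Appl.*, 316, 2000.
- Park, T. and Nakatsukasa, Y. Low-rank approximation of parameter-dependent matrices via CUR decomposition. arXiv:2408.05595, 2024.
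- Pemantle, R. and Peres, Y. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combin. Probab. Comput.*, 23, 2014.
- Shah, R. and Urschel, J. Entry growth in Gaussian elimination. arXiv:2608.19189, 2026.
- Stewart, G. W. An updating algorithm for subspace tracking. *IEEE Trans. Signal Process.*, 40, 1992.
- Woodruff, D. and Zhou, S. Consistent low-rank approximation. arXiv:2603.02148, 2026.
- Zamarashkin, N. and Osinsky, A. On the existence of a nearly optimal skeleton approximation of a matrix in the Frobenius norm. *Dokl. Math.*, 97, 2018.

---

# Supplementary Material

## A Updating the Sketch

We show how to sample exactly from a matrix $E$ of the form
$$A_{:,J}C,\qquad CA_{I,:},\qquad\text{or}\qquad cA-A_{:,J}CA_{I,:},$$
given $c$, $C$, and index sets of size at most $k$. Pad with zeros so that $E$ and $A$ have the same dimensions, both powers of two.

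Let $\ell=\lceil\log_2(4mnT)\rceil$, and let $p$ be a large constant times $\ell^3$. Let $\Omega$ have $p$ rows and $\Psi$ have $p$ columns, with independent $N(0,1/p)$ entries generated on first use. For dyadic intervals $\mathcal I,\mathcal J$ and indices $i,j$, store the nonzero values of
$$A_{ij},\qquad\Omega_{:,\mathcal I}A_{\mathcal I,j},\qquad A_{i,\mathcal J}\Psi_{\mathcal J,:},\qquad\Omega_{:,\mathcal I}A_{\mathcal I,\mathcal J}\Psi_{\mathcal J,:}$$
in search trees. An entry of $A$ affects $O(\ell^2)$ records, so it can be changed in $\widetilde O(1)$ operations. From $O(k)$ records we can compute
$$w(\mathcal I,\mathcal J)=\|\Omega_{:,\mathcal I}E_{\mathcal I,\mathcal J}\Psi_{\mathcal J,:}\|_F^2$$
in $\widetilde O(k^2)$ operations.

Call the sketch **accurate** for $E$ if every $w(\mathcal I,\mathcal J)$ is within a factor $e^{1/\ell}$ of $\|E_{\mathcal I,\mathcal J}\|_F^2$. If $E$ is independent of the sketch, apply Gaussian norm concentration once on each side and take a union bound over the $O(mn)$ blocks. Accuracy then fails with probability at most $2^{-c'\ell}$, for any desired constant $c'$.

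To sample, begin with the whole matrix, whose estimate we call $w_0$. If $w_0=0$, report that $E=0$. Otherwise, repeatedly halve the current block, rows first, and choose a half with probability proportional to $w$. After at most $\ell$ steps we reach an entry $(i,j)$, and we know the probability $\tilde p_{ij}$ of the path taken. For an accurate sketch,
$$e^{-3}\le\tilde p_{ij}w_0/E_{ij}^2\le e^3 .$$
Accept the entry with probability $E_{ij}^2/(e^3\tilde p_{ij}w_0)\in[e^{-6},1]$.

One trial therefore returns $(i,j)$ with probability $E_{ij}^2/(e^3w_0)$. An accepted entry has law exactly $E_{ij}^2/\|E\|_F^2$, *whichever accurate sketch was used*. With $O(\ell)$ trials, the probability of no acceptance is at most $2^{-c'\ell}$.

## B Proofs of Theorems 1–3

**Proof of Theorem 1.** The block $A_\pi$ is a submatrix of both $A$ and $\widehat A=XA_\pi Y$. Hence
$$\sigma_j(A_\pi)\le\sigma_j(\widehat A)\le\|X\|\|Y\|\sigma_j(A_\pi)\le q\,\sigma_j(A).$$
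Since $\|G\|\sigma_j(A_\pi)\ge1$, we also have $\sigma_j(A)\le\sigma_j(\widehat A)+\|S\|\le q\,\sigma_j(A_\pi)$.

Now suppose $\sigma_j(S)>0$. Put the pivots first, and let $U\Sigma V^T$ be the rank-$j$ truncated SVD of the Schur complement. Then
$$\begin{pmatrix}A_{11}&A_{12}V\\U^TA_{21}&U^TA_{22}V\end{pmatrix}^{-1}=\begin{pmatrix}G&0\\0&0\end{pmatrix}+\begin{pmatrix}-GA_{12}V\\ I_j\end{pmatrix}\Sigma^{-1}\begin{pmatrix}-U^TA_{21}G& I_j\end{pmatrix}.$$
The inverted matrix is an orthogonal compression of $A$ of order $k+j$. Thus
$$1/\sigma_{k+j}(A)\le\|G\|+\|X\|\|Y\|/\sigma_j(S).$$
Multiply by $\sigma_j(S)\le\|S\|$. ∎

Let $V_j(A)$ be the largest absolute $j\times j$ minor of $A$, with $V_0=1$. For a pivot set of size $j$, put
$$\phi_A(\pi)=|\det A_\pi|/V_j(A)\in[0,1],$$
with $\phi_A(\pi)=0$ when $V_j(A)=0$.

**Lemma 1.** *Suppose $\operatorname{rank}A\ge j$. The best addition to a pivot set of size $j-1$, and the best deletion from one of size $j$, each reduce $\phi_A$ by at most a factor $j^2$. Moreover, for any $A,A'$ of rank at least $k$ with $\operatorname{rank}(A'-A)\le1$,*
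$$V_{k-1}(A)V_{k+1}(A')\le(k+1)^2V_k(A)V_k(A'). \tag{3}$$

*Proof.* Let $\operatorname{rank}(A'-A)\le r\in\{0,1\}$. Let $A_\rho$ be nonsingular of order $j-1-r$, with residual $S$, and let $A'_\tau$ be nonsingular of order $j$. Since $A'-S$ has rank less than $j$, the matrix $A'_\tau-S_\tau$ is singular. Therefore
$$1\le\|(A'_\tau)^{-1}\|\|S_\tau\|\le j^2\|(A'_\tau)^{-1}\|_{\max}\|S\|_{\max}.$$
Writing these entries as ratios of minors gives
$$|\det A_\rho|\,|\det A'_\tau|\le j^2\max_{\rho^+}|\det A_{\rho^+}|\,\max_{\tau^-}|\det A'_{\tau^-}|,$$
where $\rho^+$ ranges over additions and $\tau^-$ over deletions.

For the addition claim, take $A'=A$, $r=0$, and $\tau$ of maximum volume. For the deletion claim, take $\rho$ of maximum volume instead. For (3), take $r=1$, $j=k+1$, and both of maximum volume. Cases with a vanishing minor on the left are trivial. ∎

**Lemma 2 (Exchange).** *Let $A,A'$ have rank at least $k$ and differ by a matrix of rank at most one. Every pivot set $\pi$ of size $k$ admits an elementary move to some $\pi'$ with*
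$$\phi_{A'}(\pi')\ge\frac{\phi_A(\pi)}{4(k+1)^4}.$$

*Proof.* Put $H=[\,I_m\ \ A\,]$ and $H'=[\,I_m\ \ A'\,]=H+uw^T$. A pivot set $(I,J)$ corresponds to the $m$ columns $([m]\setminus I)\cup(m+J)$, which have the same absolute determinant. Exchanging one of these columns is an elementary move.

Let $P$ correspond to $\pi$, and let $Q$ correspond to a largest $k\times k$ minor of $A'$. Then $d=|P\setminus Q|\le2k$. We claim the following extension of a Plücker relation:
$$\det H_P\det H'_Q=(1-d)\det H'_P\det H_Q+\sum_{\substack{x\in P\setminus Q\\y\in Q\setminus P}}\pm\det H'_{P-x+y}\det H_{Q-y+x}. \tag{4}$$
By continuity we may assume that $H'_P$ and $H_Q$ are invertible. Both $H_P(H'_P)^{-1}$ and $H'_QH_Q^{-1}$ have the form $I_m+us^T$, and so does their product. Its trace is therefore $m-1$ plus its determinant:
$$m-1+\frac{\det H_P\det H'_Q}{\det H'_P\det H_Q}.$$
By cyclicity, the same trace equals
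$$\sum_{x\in P,\,y\in Q}\big((H'_P)^{-1}H'_Q\big)_{xy}\big(H_Q^{-1}H_P\big)_{yx}.$$
Terms with $x$ or $y$ in $P\cap Q$ contribute $m-d$ in total. Cramer's rule evaluates the others, which proves (4).

The left side of (4) has magnitude $\phi_A(\pi)V_k(A)V_k(A')$. Each product on the right involves minors of orders $(k,k)$, $(k+1,k-1)$ or $(k-1,k+1)$. By (3) and its symmetric version, each has magnitude at most
$$(k+1)^2V_k(A)V_k(A')\max_{\pi'}\phi_{A'}(\pi'),$$
with the maximum taken over elementary moves. Finally, $|1-d|+d^2\le4(k+1)^2$. ∎

**Proof of Theorem 2.** If the move in Lemma 2 changes the size, follow it by the best deletion or addition. The result is a swap. By Lemma 1, an update and its repair therefore reduce $\phi$ by at most a factor $4(k+1)^6\le(k+1)^8$. In particular, the repaired pivot block is nonsingular.

Initially $\phi\ge(k!)^{-2}\ge(k+1)^{-8k}$, again by Lemma 1. Each correction multiplies $\phi$ by more than $f$, and $\phi\le1$. Hence there are at most $8(T+k)\log_f(k+1)$ corrections.

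When the corrections stop, (1) gives $\|X\|_{\max},\|Y\|_{\max}\le f$ and $\|S\|_{\max}\|G\|_{\max}\le2f^2$. Passing to Frobenius norms gives $q\le3f^2k\sqrt{mn}$. ∎

**Proof of Theorem 3.** First consider an *ideal* run, in which an oracle supplies exact samples. If $E$ has $s$ entries, those with $E_{ij}^2<\|E\|_F^2/(2s)$ have total probability below $1/2$. Thus each call satisfies
$$|\mathrm{Large}(E)|\ge\|E\|_F/\sqrt{2s} \tag{5}$$
except with probability $2^{-c'\ell}$.

*Swaps.* As long as (5) holds, each sampled move is within a factor $\sqrt{2mn}$ of the best move of its type. Each repair candidate uses at most one sampled move. By Lemmas 1 and 2, each update with its repair, and each initial addition, reduces $\phi$ by at most $(k+1)^8\sqrt{2mn}$. The swap bound follows as in Theorem 2. It also bounds the number of samples before the first failure of (5) by $2^{O(\ell)}$. A union bound then makes (5) hold throughout.

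*Quality.* When the corrections stop,
$$\|X\|_F\le f\sqrt{2mk},\qquad\|Y\|_F\le f\sqrt{2nk},\qquad\|S\|_F\le|\alpha|\sqrt{2mn}.$$
By (1), $|\alpha|\|G\|_{\max}\le2f^2$. Hence $q\le(2+2\sqrt2)f^2k\sqrt{mn}$.

The error bound follows as in Anderson and Gu. If $\alpha\ne0$, let $\overline A$ be the pivot block bordered by the row and column of $\alpha$. The entries of $\alpha\overline A^{-1}$ are swap ratios, so they are at most $f$ in magnitude. Thus $1/\sigma_{k+1}(A)\le\|\overline A^{-1}\|\le(k+1)f/|\alpha|$.

*Adaptivity.* In the ideal run, all updates and all queried matrices are independent of $\Omega$ and $\Psi$. With the required probability, the sketch is therefore accurate for every query of that run. By Section A, the actual run can be coupled to agree with the ideal run until the first inaccurate query or the first sample with no accepted trial. A sufficiently large $c'$ makes the total failure probability at most $1/(2mnT)$.

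*Cost.* The sketch costs $\widetilde O(1)$ per changed entry and $\widetilde O(k^2)$ per sample. After padding with unit rows and columns, every pivot block examined has the form $M+UV^T$. Here $M$ is the last nonsingular pivot block, whose inverse and determinant are stored, and $U,V$ have $O(1)$ columns. With $K=I+V^TM^{-1}U$, its determinant is $\det M\det K$, and
$$\operatorname{adj}(M+UV^T)=\det M\,\big(\det K\,M^{-1}-M^{-1}U\operatorname{adj}(K)V^TM^{-1}\big).$$
Thus the coefficients in (2), the new $G$, and the ratios tested in step 3 all cost $\widetilde O(k^2)$. Summing over the $\widetilde O(T+k)$ rounds completes the proof. ∎

## C Proof of Theorem 4

Call $k$ independent columns **$f$-dominant** if replacing one of them never multiplies their Gram determinant by more than $f^2$. We first maintain dominant columns in a matrix with $N$ columns. We then reduce to $N=O(k)$, and finally select the rows.

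### C.1 Weighted Volume Sampling

Let $B$ have $N$ columns and rank at least $k$. For a **field** $h\in\mathbb R^N$, define a distribution on $k$-subsets by
$$\mu^h(Z)\ \propto\ \det(B_Z^TB_Z)\exp\Big(\sum_{x\in Z}h_x\Big).$$
Write $p_x(h)=\Pr(x\in Z)$ and $\operatorname{osc}h=\max h-\min h$. Adding a constant to $h$ does not change $\mu^h$.

These measures are strongly Rayleigh, meaning that their generating polynomials are real stable. The property is preserved by projection, complementation, and conditioning on coordinates (Borcea et al., 2009). We use three consequences.

**(F1) Negative correlation.** Inclusion events are pairwise negatively correlated. Hence raising $h_x$ raises $p_x$ and lowers the other marginals by the same total amount.

**(F2) Monotone coupling.** For any set $V$, samples $Z_\theta\sim\mu^{h+\theta1_V}$ can be coupled so that $Z_\theta\cap V$ increases and $Z_\theta\setminus V$ decreases with $\theta$.

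Indeed, the possible sizes of $Z\cap V$ form an interval, and the laws of $Z\cap V$ conditioned on consecutive sizes are stochastically ordered (Borcea et al., 2009, Theorem 4.19). By stochastic covering (Pemantle and Peres, 2014), adding an element to the prescribed value of $Z\cap V$ can be coupled with removing one from $Z\setminus V$. This gives a chain indexed by size, whose marginal laws do not depend on $\theta$. The size is stochastically increasing in $\theta$, so we choose it by an independent quantile coupling.

**(F3) Concavity.** For a set $P$ and $\omega\in(0,\infty)^P$, let $\nu(\omega)=\mathbb E|P\setminus Z|$ after each $h_x$, $x\in P$, is lowered by $\ln\omega_x$. Then $\nu$ is nondecreasing and concave.

Monotonicity follows from (F1). For concavity, the polynomial
$$\Gamma(\omega,s)=\sum_Z\mu^h(Z)\,s^{|P^c\setminus Z|}\prod_{x\in P\setminus Z}\omega_x$$
is homogeneous and stable, and $\nu(\omega)=N-k-(\partial_s\Gamma/\Gamma)(\omega,1)$. For a nonconstant polynomial of this kind and a positive direction $v$, the ratio $\Gamma/\partial_v\Gamma$ is concave on the positive orthant (Bauschke et al., 2001, Section 4). Its reciprocal is therefore convex. Let $v$ tend to the $s$ direction.

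For a set $P$ of any size, define its **defect**
$$D(P,h)=\mathbb E|Z\triangle P|=\|p(h)-1_P\|_1,$$
and let $D_W(P,h)$ be the same sum over coordinates outside $W$.

**Lemma 3.**

1. *$D$ changes by at most $1$ when an element is added to or removed from $P$. It changes by at most $2$ when one coordinate of $h$ changes. Both $D$ and $D_W$ change by at most $2$ under a rank-one update of $B$ that leaves its rank at least $k$.*
2. *$D_W(P,h)$ does not increase when $h$ is raised on $P\setminus W$ or lowered outside $P\cup W$.*
3. *It also does not increase when $h$ is raised by $a$ on $P\setminus W$, lowered by $a$ outside $P\cup W$, and changed by at most $a$ in each coordinate of $W$.*

*Proof.* The first claim is immediate. The claim about one coordinate of $h$, and part 2, follow from (F1). In part 3, a coordinate receiving the largest increment gains marginal probability, by (F1) and invariance under constants. Likewise, one receiving the smallest increment loses it.

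For an update $B'=B+uv^T$ with $u\ne0$, absorb $h$ into the column scales and sample $k$ columns of $[\,B\ \ u\,]$ by volume. Conditioning on the absence of $u$ gives the marginals $p$. Conditioning on its presence gives marginals $r$ that depend only on the projection of $B$ orthogonal to $u$. Thus $r$ is the same for $B'$. By (F1), $r\le p$ and $r\le p'$. The entries of $r$ sum to $k-1$, so $\|p-p'\|_1\le2$. ∎

**Noisy observation.** Let $Z\sim\mu^h$, and fix positive numbers $\beta_x^\pm$ on a set $O$. Form $F\subseteq O$ from $Z\cap O$ by independently inserting absent elements and removing present ones, with probabilities
$$\frac{e^{\beta_x^-}-1}{e^{\beta_x^++\beta_x^-}-1}\le e^{-\beta_x^+}\qquad\text{and}\qquad\frac{e^{\beta_x^+}-1}{e^{\beta_x^++\beta_x^-}-1}\le e^{-\beta_x^-},$$
respectively. By Bayes' rule, $Z$ given $F$ has law $\mu^{h^F}$, where $h^F$ is $h$ raised by $\beta^+$ on $F$ and lowered by $\beta^-$ on $O\setminus F$. Consequently, for every set $P$ determined by $F$,
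$$\mathbb E\,D(P,h^F)=\mathbb E|Z\triangle P|. \tag{6}$$
The analogous identity holds for $D_W$.

**Lemma 4 (Cleaning).** *Let $\Lambda\ge\ln N$, $\delta\ge1$ and $\beta>0$. Suppose that $g=\Lambda1_P$ outside $W$ and $D_W(P,g)\le\delta$. Then some $F\subseteq W^c$ satisfies*
$$|F\triangle(P\setminus W)|\le9\delta,\qquad D_W(F,g^F)\le6\delta e^{-\beta},$$
*where $g^F$ equals $g$ on $W$, $\Lambda+\beta$ on $F$, and $-\beta$ elsewhere.*

*Proof.* Observe $W^c$ with $\beta_x^+=\Lambda+\beta-g_x$ and $\beta_x^-=g_x+\beta$. The expected number of errors is at most $e^{-\beta}(\delta+Ne^{-\Lambda})\le2\delta e^{-\beta}$. By (6), the two quantities have expectations at most $3\delta$ and $2\delta e^{-\beta}$. Apply Markov's inequality. ∎

### C.2 Refining a Path

By adding zero columns, we may assume that $N$ exceeds a large absolute constant. Set
$$R=\lceil\ln^3N\rceil,\qquad\beta=6\ln R,\qquad a=5\beta.$$
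In the next two lemmas, $\ln N\le\Lambda\le100\ln N$ and $\delta\ge R^4$.

Call $P$ **$(\delta,\Lambda)$-good** if $D(P,\Lambda1_P)\le\delta$. Call $P$ and $Q$ **$(\delta,\Lambda)$-linked** if there are fields $g,g'$ with
$$D(P,g),\,D(Q,g')\le\delta,\qquad\operatorname{osc}g,\,\operatorname{osc}g'\le\Lambda,\qquad\operatorname{osc}(g-g')\le a .$$
By Lemma 3(2), linked sets are good. A good set is linked to itself. The **length** of a link is $|P\triangle Q|$.

The first lemma divides the length of a link by $R$ using only slightly more than $R$ pieces.

**Lemma 5 (Cutting).** *Let $P,Q$ be $(\delta,\Lambda)$-linked, with length at most $R^2\delta$. There are sets $P_0,\dots,P_M$, with $M\le R+a+2$, such that $|P_0\triangle P|,|P_M\triangle Q|\le58\delta$, and consecutive sets are $(\delta/R^2,\Lambda+2\beta+2a)$-linked with length at most $R\delta$.*

*Proof.* Put $W=P\triangle Q$ and $V=Q\setminus P$. Shift the fields so that $0\le g\le\Lambda$ and $\|g'-g\|_\infty\le a/2$. Replacing $g$ by $\Lambda1_P$ outside $W$ does not increase its defect. Apply Lemma 4 to that field to obtain $F$. For $0\le\theta\le a$, define
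$$h_\theta=\begin{cases}g+\theta1_V&\text{on }W,\\ \Lambda+\beta+a&\text{on }F,\\ -\beta-a&\text{elsewhere.}\end{cases}$$
Lemma 3(3) gives $D_W(F,h_\theta)\le6\delta R^{-6}$ for every $\theta$.

Apart from at most $9\delta$ coordinates, $h_0$ is at least $g$ on $P$ and at most $g$ off $P$. The same relation holds between $h_a-a/2$, $g'$ and $Q$. By Lemma 3,
$$D(P,h_0)\le19\delta,\qquad D(Q,h_a)\le19\delta. \tag{7}$$

Both $|P|$ and $|Q|$ are within $\delta$ of $k$, so $2|V|\le(R^2+2)\delta$. Choose $0=\theta_0<\dots<\theta_M=a$, with gaps at most $1$, so that $\mathbb E|Z\cap V|$ increases by at most $|V|/(R+1)$ across each gap. This expectation is continuous and nondecreasing, so $M\le R+a+2$ suffices.

Couple $Z_i\sim\mu^{h_{\theta_i}}$ by (F2). Observe each $Z_i$ on $W$ with $\beta^\pm=\beta$. Let $P_i$ be the union of $F$ and the observed set, and let $g_i$ be the resulting field. By (6),
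$$\mathbb E\,D(P_i,g_i)=\mathbb E|Z_i\triangle P_i|\le(R^2+6)\delta R^{-6}.$$
By (F1), $\operatorname{Var}|Z_i\cap V|\le R^2\delta$. Since $\delta\ge R^4$, the Markov and Chebyshev inequalities show that, with probability $1-O(1/R)$, for all $i$,
$$D(P_i,g_i)\le\frac{\delta}{R^2},\qquad|Z_i\triangle P_i|\le\frac{\delta}{R^2},\qquad\Big||Z_i\cap V|-\mathbb E|Z_i\cap V|\Big|\le\frac{\delta}{10}.$$
By (7), $|Z_0\triangle P|,|Z_M\triangle Q|\le57\delta$ with probability at least $1/3$. Fix an outcome with all these properties.

The coupling gives $|Z_i\triangle Z_{i+1}|=2(|Z_{i+1}\cap V|-|Z_i\cap V|)$. Hence
$$|P_i\triangle P_{i+1}|\le\Big(\frac{R^2+2}{R+1}+\frac25+\frac2{R^2}\Big)\delta\le R\delta .$$
Finally, $\operatorname{osc}g_i\le\Lambda+2\beta+2a$ and $\operatorname{osc}(g_i-g_{i+1})\le4\beta+1\le a$. ∎

Cutting moves the endpoints slightly. The second lemma closes the resulting gaps using far fewer than $R$ links.

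**Lemma 6 (Connecting).** *Let $P,Q$ be $(2\delta/R^2,\Lambda)$-good, with $|P\triangle Q|\le116\delta$. They can be joined by $M=2\lceil\Lambda\rceil$ steps, each a $(\delta/(2R),\Lambda+2\beta)$-link of length at most $R\delta$.*

*Proof.* Put $\varepsilon=2\delta/R^2$ and $U=P\cup Q$. Pass from $h_0=\Lambda1_P$ to $h_M=\Lambda1_Q$ in steps of size at most $1$, first raising $Q\setminus P$ to $\Lambda$ and then lowering $P\setminus Q$ to $0$. Draw $Z_j\sim\mu^{h_j}$ independently.

Each $h_j$ is obtained from $h_0$ or $h_M$ by raising coordinates in $U$. By (F1), $\mathbb E|Z_j\setminus U|\le\varepsilon$. Since $|U|\le k+\varepsilon+116\delta$, it follows that $\mathbb E|U\setminus Z_j|=O(\delta)$. For $x\in U$, set
$$c_x=\min\Big\{1,\ \frac1N+1_{P\triangle Q}(x)+\sum_j\Pr(x\notin Z_j)\Big\},$$
so that $\sum_xc_x=O(M\delta)$.

Observe each $Z_j$ independently on $U$, with $\beta_x^+=\beta$ and $\beta_x^-=\beta+\ln(1/c_x)$. Let $P_j\subseteq U$ be the observed set and $g_j$ the resulting field. The error probability at $x$ is at most $2c_xR^{-6}$. Therefore
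$$\mathbb E\,D(P_j,g_j)=\mathbb E|Z_j\triangle P_j|\le2\varepsilon,\qquad\Pr(x\notin P_j)\le2c_x .$$

For $j'=j\pm1$, obtain $g_{j,j'}$ from $g_j$ by lowering each $x\in P_j\setminus P_{j'}$ by $\ln(1/c_x)$. Given $P_j$, this is the operation in (F3), with random factors satisfying $\mathbb E\omega_x\le3$. Since $\nu$ is concave, nondecreasing and nonnegative,
$$\mathbb E\,\nu(\omega)\le\nu(3\cdot\mathbf 1)\le3\nu(\mathbf 1).$$
The defect of $P_j$ equals $2\nu+k-|P_j|$ and is at least $\nu$. Hence $\mathbb E\,D(P_j,g_{j,j'})\le10\varepsilon$.

The field $g_{j,j'}$ vanishes outside $U$, and on $U$ it equals
$$h_j(x)\pm\beta-\ln(1/c_x)\,1_{\{x\notin P_j\cap P_{j'}\}} .$$
The last term is symmetric in $j$ and $j'$, so $\operatorname{osc}(g_{j,j'}-g_{j',j})\le4\beta+1\le a$. That term is nonzero only on $P\cap Q$, where $h_j=\Lambda\ge\ln(1/c_x)$. Thus all these fields take values in $[-\beta,\Lambda+\beta]$.

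Apply Markov's inequality to $O(M)$ quantities. Some outcome satisfies, for all $j$ and $j'$,
$$D(P_j,g_{j,j'}),\ |P_0\triangle P|,\ |P_M\triangle Q|=O(M\varepsilon),\qquad|U\setminus P_j|=O(M^2\delta).$$
Replace $P_0$ by $P$ and $P_M$ by $Q$. The defects remain $O(M\varepsilon)$, and the lengths are $O(M^2\delta)$. Since $M^2=o(R)$, the claimed bounds hold. ∎

**Proposition 7.** *Let a matrix with $N$ columns undergo rank-one updates, keeping rank at least $k$. A deterministic online rule maintains $N^{O(1)}$-dominant columns, changing $O(\log^{15}N)$ indices per update.*

*Proof.* Let $L=\lceil\ln N/\ln R\rceil$ and $b=R+\lceil\ln^2N\rceil$. For $0\le l\le L$, put
$$T_l=b^{L-l},\qquad\delta_l=R^{L-l+3},\qquad\Lambda_l=\ln N+3al .$$
For large $N$ we have $\Lambda_L\le100\ln N$ and $(b/R)^L\le e^2$. In particular, $2T_l\le\delta_l/R^2$.

Level $l$ has a set $P^l(t)$ at each multiple $t$ of $T_l$. We maintain the following invariant:

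> At such a time $t$, both $P^l(t)$ and $P^l(t+T_l)$ have been chosen. They are $(\delta_l,\Lambda_l)$-linked for $B_t$, with length at most $R^2\delta_l$.

At level $0$, use empty sets and the zero field. Their defect is $k\le\delta_0$.

Suppose level $l<L$ is given, and let $t$ be a multiple of $T_l$. Apply Lemma 5 to its current link, using $B_t$, to obtain $P_0,\dots,P_M$. We will set $P^{l+1}(t+T_l)=P_M$. If $t=0$, start from $P^{l+1}(0)=P_0$.

If $t>0$, then $P^{l+1}(t)$ is the last set of the preceding cut. It is within $58\delta_l$ of $P^l(t)$, hence within $116\delta_l$ of $P_0$. Since that cut, its defect has increased by at most $2T_l$. It is therefore $(2\delta_l/R^2,\Lambda_l+2\beta+2a)$-good for $B_t$. Join it to $P_0$ by Lemma 6.

The combined path has at most $R+a+2+2\lceil\Lambda_L\rceil\le b$ steps. Repeat $P_M$ to obtain exactly $b$ steps, and assign the sets to the times $t+iT_{l+1}$, $0\le i\le b$. Each step has length at most $R\delta_l=R^2\delta_{l+1}$ and is a $(\delta_{l+1}/2,\Lambda_{l+1})$-link for $B_t$. Updates during the period add at most $2T_l\le\delta_{l+1}/2$ to its defects. This proves the invariant at level $l+1$.

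Since $T_L=1$, we obtain an $(R^3,\Lambda_L)$-good set $P=P^L(t)$ at every time, and consecutive sets differ in at most $R^5$ elements. Draw $Z$ from $\mu=\mu^{\Lambda_L1_P}$. Summing over the sets $Z'$ obtained from $Z$ by one replacement,
$$\mathbb E\sum_{Z'}\frac{\mu(Z')}{\mu(Z)}\le kN .$$
Some outcome therefore has $|Z\triangle P|\le3R^3$ and all these ratios at most $3kN$. Output it. Removing the field multiplies the ratios by at most $e^{\Lambda_L}\le N^{100}$, and consecutive outputs differ in at most $R^5+6R^3$ elements.

Probability was used only to show that each choice exists for the current matrix. Fixing those choices gives a deterministic online rule. ∎

### C.3 Reducing to $O(k)$ Columns

**Proposition 8.** *Let a matrix with $n$ columns undergo rank-one updates, keeping rank at least $k$. A deterministic online rule maintains $(2k)^{O(1)}\sqrt n$-dominant columns, changing $O(\log^{16}(2k))$ indices per update.*

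*Proof.* Let $\psi(U,\Lambda)=\mathbb E|Z\setminus U|$ under the field $\Lambda1_U$. By (F1), it does not increase when $U$ grows. An update changes it by at most $2$.

Suppose $\psi(U,\Lambda)\le\delta$, with $\delta\ge1$ and $\Lambda\ge\ln n$. Apply Lemma 4 with $W=U$, $P=\emptyset$ and $\beta=5$, then raise the field on $U$ to $\Lambda+5$. This gives a set $F$ with
$$|F|\le9\delta,\qquad \psi(U\cup F,\Lambda+10)\le\delta/20. \tag{8}$$

*Working sets.* Let $j_0=\lceil\log_2k\rceil$, and put $A_t=A_0$ for $t<0$. For $0\le j\le j_0$, assign a set $U_{j,i}$ to the time block $[i2^j,(i+1)2^j)$. We choose it at time $(i-1)2^j$ so that, at that time,
$$\psi\big(U_{j,i},\,\ln n+10(j_0-j)\big)\le2^j .$$
For $j=j_0$, the empty set works. Otherwise, the parent $U_{j+1,\lfloor i/2\rfloor}$ was chosen at most $2^{j+1}$ updates earlier, so its value of $\psi$ is now at most $6\cdot2^j$. By (8), it suffices to add a set $F_{j,i}$ of at most $54\cdot2^j$ columns.

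At time $t$, the set $U_{0,t}$ has $\psi\le3$. Adding a set $F_t$ of at most $27$ columns reduces this below $1/2$.

Load each $F_{j,i}$ evenly during the block before its own, and unload it evenly during the block after its own. Let $U_t$ consist of $F_t$ and everything currently loaded. Then $|U_t|=O(k)$, it changes by $O(\log(2k))$ elements per update, and $\psi(U_t,\Lambda)\le1/2$ for a value with $e^\Lambda=(2k)^{O(1)}n$. In particular, $\Pr(Z\subseteq U_t)\ge1/2$, so these columns have rank at least $k$.

*Selection.* Store the working columns in $N=O(k)$ slots, with zeros in unused slots. At an update, first insert the arriving columns, then apply the update, and then clear the departing columns. These are $O(\log(2k))$ rank-one updates, and the rank stays at least $k$. Proposition 7 maintains a set $J$ that is $f$-dominant within $U_t$, with $f=(2k)^{O(1)}$ and the stated number of changes.

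*Dominance in the full matrix.* Let $x\in J$ and $y\notin U_t$, and put $\mu=\mu^{\Lambda1_{U_t}}$. Conditional on $Z\subseteq U_t+y$, the probability of $y\in Z$ is at most $1/2$. Conditioning successively on the elements of $J-x$ being present can only lower it, by negative correlation. Hence
$$\mu(J-x+y)\le\sum_{y'\in U_t\setminus(J-x)}\mu(J-x+y')\le|U_t|f^2\mu(J).$$
Removing the field costs a factor $e^\Lambda$. ∎

### C.4 Selecting Rows and Columns

**Proof of Theorem 4.** Proposition 8 maintains $f_1$-dominant columns $C=A_{:,J}$, where $f_1=(2k)^{O(1)}\sqrt n$, with at most $s=O(\log^{16}(2k))$ replacements per update.

The ranges of consecutive matrices $C$ intersect in dimension at least $k-s-1$. By basis exchange, any basis matrix of one range can be turned into a basis matrix of the next by at most $s+1$ rank-one updates, each preserving rank $k$. Apply Proposition 8 to the transposes of these basis matrices. Ratios of their $k\times k$ minors do not depend on the basis. We thus maintain rows $I$ with $O(\log^{32}(2k))$ changes per original update, and
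$$\|X\|_{\max}\le(2k)^{O(1)}\sqrt m,\qquad\text{so}\qquad1\le\|X\|\le(2k)^{O(1)}m .$$

Let $K=C^\dagger A$ and $E=A-CK$. Replacing selected column $i$ by column $j$ multiplies the Gram determinant by $K_{ij}^2+\|E_{:,j}\|^2\|(C^\dagger)_{i,:}\|^2$ (Gu and Eisenstat, 1996). Dominance therefore gives
$$\|K\|\le f_1\sqrt{nk},\qquad\|E\|\|C^\dagger\|\le f_1\sqrt{nk}.$$
Finally, $G=C^\dagger X$, $Y=K+GE_{I,:}$ and $S=E-XE_{I,:}$. It follows that
$$q\le4\|X\|^2f_1\sqrt{nk}\le(2k)^{O(1)}m^2n. \qquad∎$$

## D Proof of Theorem 5

**Part 1.** Take a $(k+1)\times k$ matrix with rows $e_1^T,\dots,e_k^T,0$. Exchanging its last two rows is a rank-one update, and it changes the unique nonsingular pivot set.

**Part 2.** Take a $(k+1)\times kg$ matrix with $g$ copies of each column $e_1,\dots,e_k$. The selected set $J$ contains one copy of each. Replace the last row by the indicator of $J$. The optimal rank-$k$ Frobenius error is now positive and at most $\sqrt k$.

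If the new pivot set retains a column of $J$, then a unit normal $w$ to its column space satisfies $w_i=-w_{k+1}$ for some $i\le k$. Hence $\sum_{i\le k}w_i^2\ge1/2$, and
$$\|A-\widehat A\|_F\ge\|w^TA\|\ge\sqrt{(g-1)/2}.$$
So all $k$ columns must be replaced. Reset the last row to zero and repeat.

**Part 3.** We use a bordering reduction in the style of van den Brand, Nanongkai and Saranurak (2019). Put $k=2r+1$ and
$$B=\begin{pmatrix}I_r&M&0\\0&I_r&v\\u^T&0&0\end{pmatrix},\qquad A=\begin{pmatrix}B&0\\0&\varepsilon\end{pmatrix}.$$
Then $\operatorname{rank}A\ge k$ and $\det B=u^TMv$. A new pair $(u,v)$ requires two updates.

If $u^TMv=0$, every nonsingular pivot block of order $k$ uses the last row of $A$. Otherwise $\|B^{-1}\|\le r^{O(1)}$, so $\sigma_k(A)\ge r^{-O(1)}$. A pivot block using the last row has $\sigma_k(A_\pi)\le\varepsilon$, which Theorem 1 excludes when $\varepsilon$ is a sufficiently small inverse polynomial. The pivot set therefore answers the query. ∎
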